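# How interacting wireless queues can lose from motion: re-entrant congestion in dense two-rate networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramesan and Baccelli conjectured that, in a Poisson network of queues that interfere only while non-empty, queue statistics improve as the nodes move faster. This paper disproves the conjecture. The networks considered have no fading, any bounded, non-increasing and integrable path loss, and two service rates: $B>1$ above an SINR threshold and $1$ below it. They are studied in a dense limit, with short slots, a small threshold and many lightly loaded links. For isotropic motions with stationary increments and light-tailed displacements, the limiting stationary mean delay is found at every load except one critical value. It is either $1$ or $1/B$, according to the power received on a straight interface between a slow and a fast region. For random direction motion this power is explicit and is not monotone in the speed. Consequently, for every $q>1$, there is a network in which multiplying the speed by $q$ multiplies the mean delay and the mean workload by almost $B$. No larger increase in delay is possible in light traffic. In other networks of this class, straight-line motion is worse than random waypoint and Brownian motion by almost the same factor.

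**Index Terms.** Interacting queues, mobility, stochastic geometry, phase transitions, oriented percolation, counterexamples.

## I. Introduction

Motion is generally expected to help a wireless queue, because it shortens the periods spent near strong interferers. Ramesan and Baccelli [1] make this precise for one queue surrounded by moving interferers that always transmit. They then turn to the network in which every interferer is itself a queue and is silent when empty. They conjecture, with support from simulations, that faster motion again improves the queue statistics [1, Sec. VI].

This paper asks how far their monotonicity result can be carried in that direction. Interaction gives motion a second role: a moving link takes its backlog with it, and interferes wherever it goes until the backlog is cleared. We show that this effect can outweigh the benefit of averaging. An arbitrarily small relative increase in speed can move an entire network from almost the best delay that its rates allow to almost the worst.

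### A. Related Work

The benefits of mobility for throughput and for flow-level performance are studied in [2] and [3]. The two closest negative results concern other models. Anton, Ayesta and Simatos [4] consider users moving among finitely many cells. They show that, for two cells in light traffic, delay can increase with speed, and they give numerical evidence of non-monotonicity. Shmalo [5] constructs Markov-modulated single-server queues whose mean workload rises and falls any prescribed number of times as the modulation is accelerated. The effect there is a second-order correction in light traffic.

In both works, motion changes a given environment seen by the customers. Here all locations and all links are statistically identical, the queues create their own environment, and the loss can be an arbitrarily large factor.

Interacting queues in Poisson networks are analyzed under infinite mobility in [6]. Our dense limit is a moving, two-rate relative of the spatial birth-death network of [7]. Multiple mean-field equilibria and metastability in a single wireless cell are studied in [8].

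Our method comes from interacting particle systems. Comparison with oriented percolation is due to Bramson and Durrett [9]. It is used in [10], [11] to show that the direction in which a front moves determines the stationary phase. The fact that a step nonlinearity makes interface conditions explicit is familiar from Amari's neural fields [12]. What we add is the interface condition for moving queues, its non-monotone dependence on speed, and a proof that it governs the stationary queueing network.

### B. Contributions

All results concern two-rate networks without fading, in the dense limit of Section II-B.

We first determine the stationary mean delay and workload. They depend on the mobility model only through a number $J$. If $\rho$ is the normalized load, the delay tends to $1$ when $\rho J>1$ and to $1/B$ when $\rho J<1$ (Theorem III.5).

We then compute $J$ for random direction motion (Proposition IV.1). It has the same value at speed zero and in the limit of large speed, and is strictly smaller in between. This gives the counterexample (Theorem IV.2). With a suitable non-increasing path loss, the delay can alternate between its extremes any prescribed number of times (Corollary IV.3). Finally, the advantage of straight-line motion that [1] observes for a single queue can be reversed by interaction (Theorem V.2).

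Section II gives the model, Section III proves the phase criterion, and Sections IV and V apply it. The percolation estimate is proved in the Appendix.

## II. Model

We use the interacting model of [1, Sec. VI], with constant fading and with all links moving. At time $0$ the receivers form a Poisson process of intensity $\Lambda$ on $\mathbb R^2$. The receiver of link $i$ is at $X_i(t)=X_i(0)+Y_i(t)$, $t\in\mathbb R$. Its transmitter is at $X_i(t)+o_i$, where $o_i$ is uniform on the circle of radius $R>0$. The marks $Y_i$ and $o_i$ are all independent, and the $Y_i$ are copies of a process $Y$.

We assume that $Y$ has continuous paths, stationary increments and a rotation-invariant law, and that $M=\sup_{0\le a\le1}|Y(a)|$ has all exponential moments. This covers the three models of [1], each of the form $Y=vY^\circ$ with speed parameter $v\ge0$.

*Random direction (RD):* $Y^\circ(t)=t(\cos\theta,\sin\theta)$, with $\theta$ uniform.

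*Random waypoint (RWP):* $Y^\circ$ has unit speed and draws a new uniform direction at regular intervals. The phase of these intervals is uniform, which makes the increments stationary.

*Brownian motion (BM):* $Y^\circ$ is a standard planar Brownian motion.

The path loss $l\ge0$ is bounded and non-increasing, with $l(R)>0$ and $G=\int_{\mathbb R^2}l(|x|)\,dx<\infty$. An example is the function $(1+r)^{-4}$ used in [1]. For $u\ge0$, $\eta>0$ and $e_1=(1,0)$, these assumptions give

$$\int_{\mathbb R^2} l\big((|x|-u)^+\big)\,dx\le C(1+u)^2,\qquad \sup_x\sum_{j\in\mathbb Z} l\big((|x-j\eta e_1|-u)^+\big)\le C_\eta(1+u).\tag{1}$$

In particular, the received power is almost surely finite everywhere and at all times. Constants denoted by $C$ may change from line to line.

### A. Queueing model

Slot $n$ is $[n\delta,(n+1)\delta)$, where $\delta=1/m$ and $m$ is an integer. At the start of the slot, link $i$ receives $A_i(n)$ packets of unit size. The $A_i(n)$ are independent Bernoulli variables of mean $\lambda\delta$, with $\lambda<1$. The workload evolves by

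$$Q_i(n)=W_i(n)+A_i(n),\qquad W_i(n+1)=\Big(Q_i(n)-\int_{n\delta}^{(n+1)\delta}s_i(t)\,dt\Big)^+.\tag{2}$$

Link $i$ is *active* in slot $n$ if $Q_i(n)>0$. Only active links transmit, and they use unit power. The noise power is $\gamma\ge0$. The rate $s_i(t)$ is $B>1$ if the SINR of link $i$ is at least $T$, and is $1$ if the SINR is positive and below $T$.

Let $I(z,t)=\sum_{j\text{ active}}l(|X_j(t)+o_j-z|)$ be the total power received at $z$. An active link contributes $l(R)$ at its own receiver. It is therefore served at rate $\sigma(X_i(t),t)$, where

$$\sigma(z,t)=\begin{cases}B,& I(z,t)\le N,\\ 1,& I(z,t)>N,\end{cases}\qquad N=l(R)(1+1/T)-\gamma.\tag{3}$$

Let $W^{\rm sl}_i$ and $Q^{\rm sl}_i$ describe the stationary *slow queue*, which has the same arrivals and constant rate $1$. A *regime* is a solution of (2) for all $n\in\mathbb Z$ that is stationary in space and time, jointly with the inputs, and satisfies $W_i\le W_i^{\rm sl}$. By Loynes' argument [13], this last condition holds for every stationary solution with finite workloads.

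A regime exists. Indeed, the dynamics are monotone, so the solutions started empty at time $-k$ increase with $k$. Both the activity indicators and the rule (3) pass to increasing limits. We do not need uniqueness, because our results hold for every regime.

If $Q^{\rm sl}(0)>h$ for an integer $h\ge0$, then for some integer $i\ge0$ at least $h+i+1$ packets arrived in the last $(i+1)m$ slots. For a given $i$, this has probability at most $((i+1)\lambda)^{h+i+1}/(h+i+1)!\le(e\lambda)^{h+i+1}$. Hence

$$\mathbb P(Q^{\rm sl}(0)>h)\le2(e\lambda)^{h+1}\qquad\text{when } e\lambda\le1/2.\tag{4}$$

Let $U$ be the unit square centered at the origin. The mean workload and the mean delay are

$$\overline W=\frac1\Lambda\,\mathbb E\sum_{X_i(0)\in U}Q_i(0),\qquad D=\frac1{\Lambda\lambda}\,\mathbb E\sum_{X_i(0)\in U}\lceil Q_i(0)\rceil.$$

By Little's law, $D$ is the mean sojourn time of a packet. Each packet needs time at least $1/B$. Also, $\mathbb P(Q^{\rm sl}(0)>0)=\lambda$ by rate conservation. Together with (4), this gives, for every mobility model,

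$$1/B\le D\le1+O(\lambda)\qquad(\lambda\to0).\tag{5}$$

### B. Dense networks

Write $b=\Lambda\lambda$ for the traffic per unit area, and define the load $\rho=bG/N$. We keep $l,R,\gamma,B,\rho$ and the law of $Y$ fixed. We take $m$ large, then $N$ large, and then $\Lambda$ large. The threshold $T$ is determined by (3), and $\lambda=\rho N/(G\Lambda)$. Thus each link is lightly loaded, while each receiver hears many active links.

| Symbol | Meaning |
|---|---|
| $1,\ B$ | Slow and fast service rates |
| $\delta=1/m$ | Slot length |
| $\Lambda,\ \lambda,\ b$ | Link density, arrival rate per link, and their product |
| $I,\ \sigma$ | Received power field and rate field |
| $N$ | Largest received power that permits the fast rate |
| $\rho$ | Load $bG/N$ |
| $\overline W,\ D$ | Mean workload and mean delay |

*Table I: Notation.*

## III. An Interface Decides the Phase

If all packets are served at rate $\alpha$, the received power is about $\rho N/\alpha$. For $1<\rho<B$, the slow and the fast phase are therefore both self-consistent, whatever the mobility. We will show that the stationary network is in the phase that wins at a straight interface.

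**Definition III.1.** Let $\zeta$ have density $l(|x|)/G$, and let $o$ be uniform on the circle of radius $R$. Take $\zeta,o,Y$ independent and put $Z=\zeta-o$. For a time-independent field $\sigma':\mathbb R^2\to\{1,B\}$, define the *age* $\tau=\tau(\sigma',z)\in[1/B,1]$ by

$$\int_0^\tau\sigma'(z+Z+Y(-a))\,da=1.$$

The *interface age* is $J=\mathbb E\,\tau(\sigma_0,0)$, where $\sigma_0$ equals $1$ on $\{x_1\le0\}$ and $B$ elsewhere.

The age is that of the oldest packet which a link heard at $z$ can still be sending. By isotropy, $J$ does not depend on the orientation of the interface. We will use the following elementary fact: if two ages are computed from rate functions $s,s':[0,1]\to[1,B]$, then they differ by at most $\int_0^1|s-s'|$.

Throughout this section we assume $\rho J\ne1$ and set

$$(\alpha,\chi)=\begin{cases}(1,+1),&\rho J>1,\\(B,-1),&\rho J<1,\end{cases}\qquad\kappa=\frac{|\rho J-1|}5.$$

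By (3), the inequality $\chi(I-N)>0$ forces $\sigma=\alpha$. For $\Gamma\subset\mathbb R^2$, let $\sigma_\Gamma$ equal $\alpha$ on $\Gamma$ and the other rate outside $\Gamma$.

### A. Packets in a prescribed rate field

Let $\Pi$ be a Poisson process of *packets*. At each time $t_p\in\delta\mathbb Z$, packets are born at points $x_p$ with spatial intensity $b\delta$. They carry independent marks $Y_p$ and $o_p$, and we put $X_p(t)=x_p+Y_p(t-t_p)$.

Write $[t]$ for the start of the slot containing $t$. Given a field $\sigma':\mathbb R^2\times\mathbb R\to\{1,B\}$, call $p$ *$\sigma'$-active* at time $t$ if

$$t_p\le t\quad\text{and}\quad\int_{t_p}^{[t]}\sigma'(X_p(u),u)\,du<1.$$

This implies $t-t_p<1$. Define

$$I^{\sigma'}(z,t)=\sum_{p\ \sigma'\text{-active at }t}l(|X_p(t)+o_p-z|).$$

This quantity is non-increasing in $\sigma'$, and depends on $\sigma'$ only through times in $(t-1,[t])$.

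**Lemma III.2.** There are $\eta>0$, $r_0$ and $m_0$ with the following property. If $m\ge m_0$, $\Gamma$ is a closed disc of radius $r\ge r_0$, and $z$ is within distance $\eta$ of $\Gamma$, then for all $t$ and $N$,

$$\chi\big(\mathbb E I^{\sigma_\Gamma}(z,t)-N\big)\ge3\kappa N.$$

*Proof.* Put $d=t-[t]$ and consider the packets born at time $[t]-h\delta$. In Campbell's formula, replace the birth position by the transmitter position $z+\zeta$ at time $t$. Since the increments of $Y$ are stationary, the receiver's position at time $t-a$ is then distributed, as a process in $a$, like $z+Z+Y(-a)$. Summing over $h$ gives

$$\mathbb E I^{\sigma_\Gamma}(z,t)=bG\;\mathbb E\big[\delta\,\#\{h\ge0:d+h\delta<\tau'\}\big],$$

where $\int_d^{\tau'}\sigma_\Gamma(z+Z+Y(-a))\,da=1$. With $\tau=\tau(\sigma_\Gamma,z)$, we have $\tau\le\tau'\le\tau+B\delta$. As $bG=\rho N$,

$$\big|\mathbb E I^{\sigma_\Gamma}(z,t)/N-\rho\,\mathbb E\tau\big|\le\rho(B+1)\delta.\tag{6}$$

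Choose $m_0$ so that the right side is at most $\kappa$.

Next choose $L$ and $\eta$ such that

$$\rho\,\mathbb P\Big(\sup_{0\le a\le1}|Z+Y(-a)|>L\Big)\le\frac\kappa2,\qquad\rho(B-1)\int_0^1\mathbb P\big(-2\eta<Z_1+Y_1(-a)\le0\big)\,da\le\frac\kappa2.$$

Here the subscript denotes the first coordinate. The second choice is possible because $Z_1$ has a density and is independent of $Y$. Set $r_0=\max(3\eta,L^2/(2\eta))$.

Center $\Gamma$ at the origin, and write $z=|z|e$ with $e$ a unit vector. If $|y|\le L$ and $y\cdot e\le-2\eta$, then

$$|z+y|^2\le(|z|-2\eta)^2-4\eta^2+L^2\le(r-\eta)^2-4\eta^2+L^2\le r^2.$$

Thus, within distance $L$ of $z$, the disc $\Gamma$ contains the half-plane $H=\{z+y:y\cdot e\le-2\eta\}$. Whenever the backward path stays within that distance, $\chi\tau\ge\chi\tau(\sigma_H,z)$. By the choice of $\eta$, we also have $\rho|\mathbb E\tau(\sigma_H,z)-J|\le\kappa/2$.

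Ages lie in $[0,1]$, so these facts give $\chi(\rho\,\mathbb E\tau-1)\ge|\rho J-1|-\kappa=4\kappa$. Combining this with (6) proves the lemma. ∎

### B. From one disc to the whole network

Fix $m\ge m_0$ so large that $\mathbb P(\sup_{0\le a\le\delta}|Y(a)|\le R/2)>0$. Then fix $r\ge r_0$ such that

$$\mathbb P\Big(\sup_{0\le a\le1}|Y(-a)|>r-1\Big)\le\delta.\tag{7}$$

Let $\Gamma_j$ and $\Gamma_j^+$ be the closed discs centered at $j\eta e_1$ with radii $r$ and $r+\eta$. Note that $\Gamma_j^+\supset\Gamma_{j\pm1}$. *Layer $k$* consists of the packets born in $[k,k+1)$, and $I_k^{\sigma'}$ denotes their contribution to $I^{\sigma'}$.

**Lemma III.3.** One can declare sites $(j,k)\in\mathbb Z^2$ to be *open*, and some open sites to be *seeds*, as a function of $\Pi$, so that the following hold.

(a) If $(j,k)$ is open and $|i-j|\le1$, then, with $\sigma'=\sigma_{\Gamma_i}$,
$$\chi\big(I_k^{\sigma'}-\mathbb EI_k^{\sigma'}\big)\ge-\kappa N\quad\text{on }\Gamma_i^+\times[k,k+2).$$

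(b) If $(j,k)$ is a seed, then $\chi(I^{\sigma'}-N)\ge\kappa N$ on $\Gamma_j\times[k,k+1)$ for every field $\sigma'$.

(c) For every $\varepsilon'>0$ and all large $N$, there is a $K$ such that the following event has probability at least $1-\varepsilon'$. Some seed $(j,k)$ with $-2K\le k\le-1$ is joined to $(0,-1)$ by a path of open sites with steps $(\pm1,1)$.

*Proof.* See the Appendix. ∎

The window in (c) is large, but it does not depend on $\Lambda$. This lets us transfer the statement to the queueing network, despite the long-range dependence created by its persistent moving links.

**Lemma III.4.** Fix $m$, $N$, an integer $K\ge1$ and a bounded set $V\subset\mathbb R^2$. The network can be coupled with $\Pi$ so that, with probability tending to $1$ as $\Lambda\to\infty$, the following hold for every regime and its rate field $\sigma$.

(a) $|I-I^\sigma|<\kappa N$ on $V\times[-2K,0)$.

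(b) The links active in slot $0$ with $X_i(0)\in U$ correspond one-to-one to the packets that are $\sigma$-active at time $0$ with $X_p(0)\in U$. Their workloads are $Q_i(0)=1-\int_{t_p}^0\sigma(X_p(u),u)\,du$.

*Proof.* Let $n_0=-(2K+1)m$. Call link $i$ *irregular* if

$$W_i^{\rm sl}(n_0)+\sum_{n=n_0}^0A_i(n)>1.$$

By (4) and the independence of the arrivals, this has probability $O(\lambda^2)$. The event is independent of the link's position and marks. Irregular links thus have intensity $O(b\lambda)$, which tends to zero.

A regular link with no arrival in slots $n_0,\dots,0$ is inactive from time $-2K$ through slot $0$. Any other regular link starts empty and receives exactly one packet. It is active precisely when that packet is $\sigma$-active.

By the marking and displacement theorems [14], the packets of the regular links form a Poisson process on these slots. Its intensity is that of $\Pi$ multiplied by

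$$\beta=\mathbb P(W^{\rm sl}(n_0)=0)\,(1-\lambda\delta)^{|n_0|},$$

and $\beta\to1$. Complete it to $\Pi$ by adding independent packets, with relative intensity $1-\beta$ on these slots and full intensity on all others.

On $V\times[-2K,0)$, the difference $I-I^\sigma$ is due only to irregular links and to the packets added on slots $n_0,\dots,0$. Bound the contribution of each by its supremum over this set. By (1) and the finite second moment of the maximal displacement, the sum of these bounds has mean $O(b\lambda+b(1-\beta))$. Markov's inequality gives (a). The mean number of these links and packets in $U$ at time $0$ also tends to zero, which gives (b). ∎

We can now determine the stationary phase.

**Theorem III.5.** Consider the two-rate network without fading of Section II, with $\rho J\ne1$. Put $\alpha=1$ if $\rho J>1$ and $\alpha=B$ if $\rho J<1$. Let $\varepsilon>0$. If $m$ is large enough, $N$ is large enough given $m$, and $\Lambda$ is large enough given both, then every regime satisfies

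$$\Big|D-\frac1\alpha\Big|<\varepsilon,\qquad\Big|\frac{2\overline W}\lambda-\frac1\alpha\Big|<\varepsilon.$$

*Proof.* Take $K$ from Lemma III.3(c), and apply Lemma III.4 with $V=\bigcup_{|j|\le2K}\Gamma_j^+$. For large $\Lambda$, the conclusions of both hold on an event $\mathcal G$ of probability at least $1-2\varepsilon'$. We work on $\mathcal G$, and say that $(j,k)$ is *held* if $\sigma=\alpha$ on $\Gamma_j\times[k,k+1)$.

The seed at the start of the path is held, by Lemmas III.3(b) and III.4(a). Suppose that a site $(j,k)$ of the path is held, and let $(j',k+1)$ be the next site. We show by induction over slots that $\sigma=\alpha$ on $\Gamma_j^+\times[k+1,k+2)$.

Let $t\in[k+1,k+2)$ and $z\in\Gamma_j^+$, and write $\sigma'=\sigma_{\Gamma_j}$. By the induction hypothesis, $\sigma=\alpha$ on $\Gamma_j\times[k,[t])$. Monotonicity in the field then gives $\chi(I^\sigma-I^{\sigma'})(z,t)\ge0$. Only layers $k$ and $k+1$ contribute at time $t$, and both sites are open. Lemmas III.2 and III.3(a) therefore yield

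$$\chi\big(I^\sigma(z,t)-N\big)\ge3\kappa N-2\kappa N=\kappa N.$$

By Lemma III.4(a), $\chi(I(z,t)-N)>0$, so $\sigma(z,t)=\alpha$. This completes the induction. Since $\Gamma_{j'}\subset\Gamma_j^+$, the next site is held. Following the path, we find that $(0,-1)$ is held.

Let $\psi(w)$ be either $w$ or $\lceil w\rceil$, and define

$$S=\sum_{X_i(0)\in U}\psi(Q_i(0)),\qquad S^*=\sum_{p:\ -1<t_p\le0,\ X_p(0)\in U}\psi\big((1-\alpha|t_p|)^+\big).$$

Let $S'$ count the packets in the second sum whose receiver leaves $\Gamma_0$ during $[t_p,0]$. Every other packet in that sum has been served at rate $\alpha$. Hence $|S-S^*|\le S'$ on $\mathcal G$, by Lemma III.4(b). By (7), $\mathbb ES'\le b\delta$. Moreover,

$$\frac{\mathbb ES^*}b=\delta\sum_{h=0}^{m-1}\psi\big((1-\alpha h\delta)^+\big),$$

and this Riemann sum is within $\delta$ of $\alpha^{-1}\int_0^1\psi$.

It remains to control $\mathcal G^c$. The variable $S$ is bounded by the compound Poisson sum $\sum_{X_i(0)\in U}\lceil Q_i^{\rm sl}(0)\rceil$. By (4), its second moment is at most $C(b+b^2)$, with $C$ absolute. The same bound holds for $S^*$. For $b\ge1$, the Cauchy–Schwarz inequality now gives

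$$\Big|\frac{\mathbb ES}b-\frac1\alpha\int_0^1\psi(w)\,dw\Big|\le2\delta+C\sqrt{\varepsilon'}.$$

For the two choices of $\psi$, the ratio $\mathbb ES/b$ equals $\overline W/\lambda$ and $D$, and the integral equals $1/2$ and $1$. Taking $\delta$ and $\varepsilon'$ small finishes the proof. ∎

**Discussion.** The network does not simply remain in the phase in which it starts. The winning phase appears through rare seeds and then spreads, regardless of the state around it. This is why the result holds for the regime built from empty queues as well as for every other regime.

## IV. Mobility Can Aggravate Queue Workloads

We now specialize to RD motion and write $J(v)$, $D(v)$ and $\overline W(v)$ for the quantities at speed $v$. Define

$$\varphi(x)=(1-x)^+-(1-Bx)^+,\qquad x\ge0.$$

This function is continuous, is positive on $(0,1)$, and vanishes elsewhere.

**Proposition IV.1.** For RD motion,

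$$J(v)=\frac12\Big(1+\frac1B\Big)-\frac14\Big(1-\frac1B\Big)\Delta(v),\qquad\Delta(v)=\mathbb E\,\varphi\Big(\frac{|Z_1|}{v|\cos\theta|}\Big),\tag{8}$$

with $\Delta(0)=0$. The function $\Delta$ is continuous on $[0,\infty)$, is positive for $v>0$, and tends to $0$ as $v\to\infty$.

*Proof.* At $v=0$, the age is $1$ or $1/B$ with equal probability. For $v>0$, put $\xi=|Z_1|/(v|\cos\theta|)$. The backward path starts on the slow or the fast side, and heads toward or away from the interface. These four cases are equally likely and independent of $\xi$. A path heading toward the interface reaches it at time $\xi$. The ages are as follows.

| Starting side | Heading away | Heading toward |
|---|---|---|
| Slow | $1$ | $1-(1-1/B)(1-\xi)^+$ |
| Fast | $1/B$ | $1/B+(1-1/B)(1-B\xi)^+$ |

Averaging gives (8). Continuity and the limit follow from dominated convergence. Finally, $l\ge l(R)>0$ on $[0,R]$, so $Z_1$ gives positive mass to every neighborhood of $0$. As $Z_1$ has no atom, $\mathbb P(0<\xi<1)>0$ for every $v>0$. ∎

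**Theorem IV.2.** Fix $l,R,\gamma$ as in Section II, and fix $B>1$, $q>1$ and $\varepsilon>0$. There are a speed $v>0$ and parameters $\delta,T,\Lambda,\lambda$, with $\lambda<\varepsilon$, for which every regime of the two-rate network without fading satisfies, under RD motion,

$$D(0)>1-\varepsilon,\qquad D(v)<\frac1B+\varepsilon,\qquad D(qv)>1-\varepsilon.$$

The same three inequalities hold with $2\overline W/\lambda$ in place of $D$.

*Proof.* The numbers $\Delta(q^k)$ are positive and tend to zero as $k\to\infty$. Hence $\Delta(v)>\Delta(qv)$ for some $v=q^k$, and (8) gives $J(v)<J(qv)<J(0)$. Choose $\rho$ with $\rho J(v)<1<\rho J(qv)$. Apply Theorem III.5 at the three speeds $0$, $v$ and $qv$, with common values of $m$, $N$ and $\Lambda$. Increasing $\Lambda$ makes $\lambda<\varepsilon$. ∎

By (5), the ratio of the delays at any two speeds is at most $B(1+O(\lambda))$. Theorem IV.2 shows that this bound is asymptotically attained in the unfavorable direction.

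As in Shmalo's modulated queue [5], the reversal can be repeated.

**Corollary IV.3.** Fix $R>0$, $\gamma\ge0$, $B>1$, $\varepsilon>0$ and an integer $k\ge1$. There is a network as in Section II, with RD motion and a suitable non-increasing path loss, and there are speeds $0<v_1<\dots<v_{2k+1}$, such that $D(v_i)>1-\varepsilon$ for odd $i$ and $D(v_i)<1/B+\varepsilon$ for even $i$.

*Proof.* Let $l_0(r)=(1+r)^{-4}$, and let $\zeta^0$ have density proportional to $l_0(|x|)$. Take $l(r)=\sum_{j=1}^kc^{-2j}l_0(r/c^j)$ and $v_i=c^{i/2}$, with $c>1$. Then $\zeta$ is an equal mixture of the variables $c^j\zeta^0$, so

$$\Delta(v_i)=\frac1k\sum_{j=1}^k\mathbb E\,\varphi\Big(\frac{|c^j\zeta^0_1-o_1|}{c^{i/2}|\cos\theta|}\Big).$$

As $c\to\infty$, every term with $2j\ne i$ tends to zero. Thus $\Delta(v_i)\to0$ for odd $i$, while $\Delta(v_i)\to k^{-1}\mathbb E\varphi(|\zeta_1^0|/|\cos\theta|)>0$ for even $i$. For large $c$, a single value of $1/\rho$ separates the two groups of values $J(v_i)$. Apply Theorem III.5. ∎

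### A. Discussion

The mechanism is clearest for large $B$, when almost all backlog is created in the slow region. Formula (8) shows that, as $B\to\infty$,

$$J(0)\to\tfrac12,\qquad J(\sqrt B)\to\tfrac14,\qquad\lim_{v\to\infty}J(v)\to\tfrac12.$$

Without motion, a receiver on the interface hears backlogged links on one side only, which gives one half.

At speed $\sqrt B$, links entering the slow region have not yet collected packets, and links leaving it finish just after crossing. Only the outgoing links on the slow side count, which gives one quarter.

At very high speed, outgoing links carry their packets far into the fast region. They count on both sides, and the value returns to one half.

For $2<\rho<4$ and large $B$, the dense network is therefore in the slow phase at speed $0$, in the fast phase at speed $\sqrt B$, and in the slow phase again at any fixed, sufficiently large speed.

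## V. Comparison of Mobility Models

The single-queue simulations in [1, Sec. VII] rank RD motion ahead of RWP and BM. The interface age can rank them the other way.

**Proposition V.1.** Every motion allowed in Section II satisfies $J\le(1+1/B)/2$. For RWP and for BM, the limit of $J$ as $v\to\infty$ exists and is strictly smaller than $(1+1/B)/2$.

*Proof.* Pair the backward path with its reflection through the origin, which has the same law. Their rates sum to $1+B$ at almost every time. Let $\tau\le\bar\tau$ be their two ages. By time $\tau$, the second path has received service $(1+B)\tau-1$. Its remaining work is served at rate at least $1$, so $\bar\tau-\tau\le2-(1+B)\tau$. Therefore

$$\tau+\bar\tau\le2-(B-1)\tau\le1+1/B.\tag{9}$$

Taking expectations proves the first claim. The last inequality in (9) is strict if the path spends positive time on both sides during $[0,1/B]$, since then $\tau>1/B$.

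For RWP and BM, $Y_1^\circ(-a)\ne0$ almost surely for each $a>0$. Hence the sign of $Z_1+vY_1^\circ(-a)$ converges to that of $Y_1^\circ(-a)$. By dominated convergence, $J$ tends to the mean age of the path $Y^\circ(-a)$ started on the interface.

Inequality (9) applies to this path too. For BM, it visits both sides immediately. For RWP, it visits both sides before time $1/B$ with positive probability, because a very recent turn can reverse its first velocity component. The limit is thus strictly below $(1+1/B)/2$ in both cases. ∎

**Theorem V.2.** Fix $l,R,\gamma,B$ as in Section II, the RWP leg duration, and $\varepsilon>0$. For every sufficiently large $v$, there are parameters $\delta,T,\Lambda,\lambda$ for which the two-rate network without fading, at speed parameter $v$, satisfies

$$D_{\rm RD}>1-\varepsilon,\qquad D_{\rm RWP}<\frac1B+\varepsilon,\qquad D_{\rm BM}<\frac1B+\varepsilon.$$

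*Proof.* By Propositions IV.1 and V.1, $J_{\rm RD}>\max(J_{\rm RWP},J_{\rm BM})$ for large $v$. Choose $1/\rho$ strictly between the two sides and apply Theorem III.5 to the three models. ∎

## VI. Conclusion

The monotonicity in speed studied in [1] does not extend to interacting queues, even with monotone path loss, a monotone rate function, Bernoulli arrivals and straight-line motion. It cannot be restored by allowing a universal constant factor, since $B$ is arbitrary in Theorem IV.2. In dense two-rate networks without fading, the interface age determines the limiting delay whenever $\rho J\ne1$.

The proof relies on rare seeds and gives no practical bound on the required density or on the time needed to reach stationarity. It does not cover the critical case $\rho J=1$. It also leaves the conjecture open for the Shannon rate, and for the truncated Shannon rate with Rayleigh fading simulated in [1]. Any proof in those cases must use more than monotonicity of the rate function and of the path loss.

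## Appendix: Proof of Lemma III.3

Constants here do not depend on $N$. Write $M_p=\sup_{0\le a\le1}|Y_p(a)|$. All constructions are made in the same way at every site, up to translation.

**Open sites.** Fix $h\in(0,1]$. For each $i$ with $|i-j|\le1$, cut $\Gamma_i^+\times[k,k+2)$ into finitely many cells of diameter at most $h$, each lying within one slot. Choose a point $(z_c,t_c)$ in each cell $c$. For a packet $p$ of layer $k$, put

$$\omega_p=h+\sup\{|Y_p(a)-Y_p(a')|:a,a'\in[0,1],\ |a-a'|\le h\}.$$

If $p$ is $\sigma_{\Gamma_i}$-active in the slot of $c$, set

$$f_c(p)=l\Big(\big(|X_p(t_c)+o_p-z_c|+\chi\omega_p\big)^+\Big).$$

Otherwise set $f_c(p)=0$. Let $\Sigma_c=\sum_pf_c(p)$.

Since $l$ is non-increasing, $\chi(I_k^{\sigma_{\Gamma_i}}-\Sigma_c)\ge0$ throughout $c$. The means of these two variables differ by at most $b\,\mathbb Eg(\omega_p)$, where

$$g(w)=\int_{\mathbb R^2}\big[l((|x|-w)^+)-l(|x|+w)\big]\,dx.$$

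A monotone function is continuous almost everywhere, so $g(w)\to0$ as $w\to0$. Also, $g(w)\le C(1+w)^2$ by (1), and $\omega_p\le1+2M_p$. By dominated convergence, we can choose $h$, independently of $N$, so that $b\,\mathbb Eg(\omega_p)\le\kappa N/2$.

Declare $(j,k)$ open if

$$\chi(\Sigma_c-\mathbb E\Sigma_c)\ge-\kappa N/2\quad\text{for each of its cells }c,\tag{10}$$

and closed otherwise. This gives (a). Openness depends only on layer $k$. It is increasing in $\Pi$ if $\chi=1$ and decreasing if $\chi=-1$.

**Closed sites are rare.** For every cell of $(j,k)$, we have $f_c(p)\le E_j(p)$, where

$$E_j(p)=l\big((|x_p-j\eta e_1|-r-2\eta-R-1-3M_p)^+\big).$$

By (1), $\sum_jE_j(p)\le C(1+M_p)$ and $\int E_j(p)\,dx_p\le C(1+M_p)^2$.

Let $\mathcal S$ be a finite set of sites in row $k$. Choose one cell for each site, and let $F$ be the sum of the corresponding functions $f_c$. Let $\nu$ be the intensity measure of layer $k$. For $0<u\le1$, the exponential formula for Poisson processes gives

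$$\begin{aligned}\log\mathbb E\exp\Big(-\chi u\Big[\sum_pF(p)-\int F\,d\nu\Big]\Big)&\le u^2\int F^2e^F\,d\nu\\&\le Cu^2b|\mathcal S|\,\mathbb E\big[(1+M)^3e^{C(1+M)}\big]\\&\le C'u^2N|\mathcal S|.\end{aligned}$$

By Chernoff's bound with a small fixed $u$, the probability that all the chosen cells violate (10) is at most $e^{-c_0N|\mathcal S|}$, for some $c_0>0$. Now sum over the choices of cells and use the independence of the layers. For every finite $\mathcal S\subset\mathbb Z^2$,

$$\mathbb P(\text{all sites of }\mathcal S\text{ are closed})\le\epsilon_N^{|\mathcal S|},\qquad\epsilon_N=Ce^{-c_0N}.\tag{11}$$

**Seeds.** We define an event $\mathcal E_{j,k}$ that depends only on layers $k-1$ and $k$.

If $\alpha=1$, cover $\Gamma_j$ by finitely many squares of diameter $R/2$. For every square and every slot of $[k,k+1)$, require at least $(1+\kappa)N/l(R)$ packets that are born in that slot, have their transmitter in that square at birth, and move at most $R/2$ during the slot. These packets are active under every field, and each contributes at least $l(R)$ throughout the square. The event is increasing, and it has positive probability by the choice of $m$.

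If $\alpha=B$, require that the sum of $E_j(p)$ over layers $k-1$ and $k$ be at most $N/2$. Since $\kappa<1/5$ in this case, $I^{\sigma'}\le(1-\kappa)N$ on $\Gamma_j\times[k,k+1)$ for every field $\sigma'$. The event is decreasing. To see that it has positive probability, take a disc so large that packets born outside it contribute at most $N/4$ in mean. Their contribution is at most $N/2$ with probability at least $1/2$. Independently, no packet of these layers is born inside the disc with positive probability.

A seed is an open site at which $\mathcal E_{j,k}$ holds. This gives (b). The Harris–FKG inequality states that two increasing events of a Poisson process, or two decreasing events, are positively correlated [14, Ch. 20]. Hence, once $\epsilon_N<1$, each site is a seed with the same probability $p_N>0$.

**A long backward path.** We use the standard contour argument [15]. Suppose that no infinite open path starts at $(0,-1)$ with steps $(\pm1,-1)$. Consider the sites reached from $(0,-1)$ by such paths in which all sites, except possibly the last, are open. This set is finite.

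Surround each of its sites $(j,k)$ by the diamond $|x-j|+|y-k|\le1$. The outer boundary of their union is a circuit of $n\ge4$ diamond edges, half of which face downward. Each downward-facing boundary edge belongs to a closed site, since otherwise the site across it would also have been reached. The circuit therefore determines at least $n/4$ closed sites.

There are at most $n4^n$ such circuits of length $n$ around $(0,-1)$. By (11), the probability that there is no infinite backward open path is at most $\sum_{n\ge4}n4^n\epsilon_N^{n/4}$. For large $N$, this is at most $\varepsilon'/2$.

**Meeting a seed.** Let $\mathcal C_k$ be the set of $j$ such that $(j,-k)$ is joined to $(0,-1)$ by an open path. This set is determined by the layers with index at least $-k$. For $k=1,3,\dots,2K-1$, if $\mathcal C_k$ is non-empty, take its smallest element $j$ and test whether $(j+1,-k-1)$ is a seed.

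The test depends only on layers $-k-1$ and $-k-2$, which have not yet been examined. Its conditional probability of success is therefore $p_N$. Thus the probability that all these sets are non-empty and all $K$ tests fail is at most $(1-p_N)^K$. Choose $K$ so that this is at most $\varepsilon'/2$. A successful test gives the path required in (c). ∎
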